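\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\cQ}{\mathcal{Q}}

\title{The Price of an Unknown Probing Term in Random Input Sampling for Complex Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random input of a black-box model can be chosen so that its output has a prescribed density $p$. The standard solution divides by the density $q$ that the output has under a reference input law. This probing term is unknown in practice. We determine how many model evaluations are needed to produce $k$ inputs whose joint law approaches that of $k$ independent draws from the solution. Let $a$ and $b$ be the minimum and maximum of $p/q$. If the output has dimension $m$ and $q$ is positive with H\"older smoothness $s>m/2$, the answer is $(b^2/(a+b)+o(1))k$. One algorithm attains this cost for all such $q$, and no uniformly valid algorithm improves on it at any of them. The cost is lower than that of rejection sampling with the true $q$. It exceeds the best possible cost with known $q$ by at most half an evaluation per sample. For $s\le m/2$ linear cost is impossible, and the cost is $k^{m/(2s)}$ up to logarithmic factors. Methods that first estimate $q$ and then sample are polynomially more expensive whenever $s>m/2$. As an example we consider paths of a stochastic differential equation with a prescribed terminal law.
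\end{abstract}

\begin{keywords}
Models with Random Input, Stochastic Inverse Problems, Sampling Methods, Query Complexity
\end{keywords}

\begin{AMS}
65C05, 65C20, 62G07, 68Q17
\end{AMS}

\section{Introduction}
Rejection sampling, importance sampling and the Metropolis-Hastings algorithm all need the target density at least up to a constant. Even this is unavailable when the target is specified through the output of a model. Let $h$ be a deterministic model that we can only evaluate, and suppose that we want random inputs $X$ for which $h(X)$ has a given density $p$ on $\mathbb{R}^m$. Fix a reference law $\mu$ for the input, and let $q$ be the density of the output under $\mu$. Then
\begin{equation}\label{eq:pi}
\pi(\mathrm{d}x)=\frac{p(h(x))}{q(h(x))}\,\mu(\mathrm{d}x)
\end{equation}
is a solution. Mahmutoglu, Erdogan and Demir \cite{MED} derive this formula for uniform $\mu$ and insert $q$ in the Metropolis-Hastings rule as a \emph{probing term}. The same formula underlies Bayesian melding \cite{PR} and data-consistent inversion \cite{BJW}.

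The difficulty is that $q$ is unknown. The remedy proposed in \cite{MED,BJW}, and still in use \cite{copula}, is to estimate it and then sample as if the estimate were exact. A convergent method based on weighted bins is given in \cite{BBW}. But the error of an estimate is shared by all the samples drawn with it, and a large sample reveals that error.

In this paper we ask what it really costs not to know $q$. We require $k$ inputs that no test can tell from $k$ independent draws of $\pi$, and we count evaluations of $h$. Put $a=\min p/q$ and $b=\max p/q$, and let $s$ be the H\"older smoothness of $q$. To first order as $k\to\infty$, we prove the following.

\begin{center}
\begin{tabular}{lll}
\hline
Situation & Optimal cost & Theorems\\
\hline
$q$ known & $(b-a)k$ & \ref{thm:known}\\
$q$ unknown, $s>m/2$ & $b^2k/(a+b)$ & \ref{thm:upper}, \ref{thm:lower}\\
\quad all returned inputs evaluated & $bk$, as with $q$ known & \ref{thm:known}, \ref{thm:upper}\\
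\quad estimate first, then sample & never $o(k^{1+m/(4s)})$ & \ref{thm:plugin}\\
$q$ unknown, $s\le m/2$ & $k^{m/(2s)+o(1)}$, never $O(k)$ & \ref{thm:upper}, \ref{thm:rough}\\
\hline
\end{tabular}
\end{center}

The second line is the main result. It differs from the first by $a^2/(a+b)\le1/2$ evaluations per sample. Our lower bounds allow arbitrary adaptive evaluations and only ask that the \emph{outputs} have the right joint law. The non-uniqueness of the solution, pointed out in \cite{MED}, therefore cannot be used to avoid them.

The closest earlier work is that of Jiang, Austern, Dobriban and Klusowski \cite{JADK}. They study the number of queries to a black-box generator needed to return many items whose attributes have a prescribed joint law. For a discrete attribute one can draw the desired values first and wait for the generator to supply them, and our quotas start from this idea. A continuous output never takes a requested value, and we know of no earlier work that identifies either the threshold $m/2$ for this problem or the constant $b^2/(a+b)$. The optimality results for rejection sampling in \cite{ALCB,BP} assume that the density ratio can be evaluated.

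That producing samples can be easier than learning is the theme of \cite{AGSV,CGR}; see also the debiasing method of \cite{CL}. Several of our tools are borrowed. Returning an input without evaluating it is the squeeze principle \cite{Devroye}. Our screening step draws on Bernoulli factories \cite{NP} and on higher order bias correction \cite{Robins}. Signed Poisson expansions are used, for other purposes, in \cite{BC}. For $m=1$ the same smoothness threshold appears in the asymptotic equivalence of experiments \cite{Nussbaum}.

We first fix the setting and settle the case of a known probing term. A small example then explains the constant. After that we construct the sampler and prove that it is optimal. We close with an application to stochastic differential equations.

\section{Background}\label{sec:background}
Let $\mu$ be an atomless probability measure on a standard Borel space $\Omega$, such as the uniform law on a box of any dimension. A \emph{model} is a measurable map $h:\Omega\to I=[0,1]^m$, and its \emph{probing density} $q$ is the density of $h$ under $\mu$. The target $p$ is a fixed, known, strictly positive density on $I$ that is H\"older continuous of some positive order. We write $p(E)=\int_Ep$ and $p(\phi)=\int\phi p$. The total variation distance is $\|\cdot\|$, and $\Phi$ is the standard normal distribution function.

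\begin{definition}
Let $s=r+r'$ with $r\ge0$ an integer and $0<r'\le1$. The class $\cQ(s,L)$ consists of the densities $q\ge1/L$ on $I$ whose derivatives of order at most $r$ are bounded by $L$, and whose derivatives of order $r$ are $r'$-H\"older with constant $L$. For such $q$ we put
\[
a=\min_I p/q,\qquad b=\max_I p/q,\qquad \lambda^*=\frac{b^2}{a+b}.
\]
\end{definition}

Note that $0<a\le1\le b$.

\begin{definition}
A \emph{sampler} is a randomized algorithm that is given $k$, evaluates $h$ at $N$ adaptively chosen points, and returns $X_1,\dots,X_k\in\Omega$. A returned point that it has not evaluated is called \emph{blind}. The sampler is \emph{valid for $s$} if, for every $L$,
\[
\|\mathrm{Law}(X_1,\dots,X_k)-\pi^{\otimes k}\|\to0\qquad(k\to\infty)
\]
uniformly over the models with $q\in\cQ(s,L)$. It is \emph{weakly valid for $s$} if the same holds for the distance between the law of $\mathbf{Y}=(h(X_1),\dots,h(X_k))$ and $p^{\otimes k}$.
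\end{definition}

Let $e_k(q)$ be the supremum of the latter distance over the models with probing density $q$. We say that a sampler \emph{needs $\lambda_0k$ evaluations at $q$} if $\inf_h\Pr_h(N\le\lambda k)\to0$ for every $\lambda<\lambda_0$, where the infimum is over the same models.

For lower bounds we replace the model by an \emph{ideal oracle}. It gives each new point an independent value with density $q$, and repeats the old value at a repeated point. Blind points receive their values in the same way after the sampler stops. We write $\Pr_q$ for probabilities under this oracle.

\begin{lemma}\label{lem:oracle}
For every sampler, every $N_0<\infty$ and every measurable $E\subseteq I^k$,
\begin{equation}\label{eq:oracle}
{\Pr}_q(N\le N_0,\ \mathbf{Y}\in E)\le p^{\otimes k}(E)+e_k(q).
\end{equation}
Moreover $\inf_h\Pr_h(N\le N_0)\le\Pr_q(N\le N_0)$.
\end{lemma}

\begin{proof}
By the isomorphism theorem for atomless Borel measures \cite[Theorem 17.41]{Kechris} we may take $\Omega=[0,1)$ with Lebesgue measure. Fix a model $h_0$ with probing density $q$. For independent uniform variables $U_0,\dots,U_{n-1}$ put
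\[
h(x)=h_0\big((nx+U_{\lfloor nx\rfloor})\bmod 1\big).
\]
Every realization of $h$ has probing density $q$. The first value requested in each interval $[i/n,(i+1)/n)$ has density $q$ and is independent of the past. Hence a run with $h$ can be coupled to an ideal run until two distinct points fall in one interval. An ideal run cut off after $N_0$ evaluations involves finitely many points, so the probability of such a collision tends to zero as $n\to\infty$. Both claims follow by averaging over $h$.
\end{proof}

\begin{lemma}\label{lem:blind}
Suppose that $e_k(q)\to0$, and fix $\lambda,\delta>0$. Outside an event of $\Pr_q$-probability $o(1)$, the bound $N\le\lambda k$ implies that the returned points are distinct and that the number $U$ of blind ones satisfies
\[
(b-\lambda-\delta)k\le U\le(a+\delta)k .
\]
\end{lemma}

\begin{proof}
We work on the event $N\le\lambda k$. Ties have probability zero under $p^{\otimes k}$, so (\ref{eq:oracle}) gives distinctness. It also shows that a fixed set $E\subseteq I$ contains $kp(E)+o_P(k)$ of the returned outputs. By the law of large numbers for the oracle, the same count lies between $Uq(E)-o_P(k)$ and $(\lambda k+U)q(E)+o_P(k)$. Apply this to the sets $\{p/q>b-\delta/2\}$ and $\{p/q<a+\delta/2\}$, which have positive measure.
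\end{proof}

\begin{theorem}\label{thm:known}
If $q$ is known, $k$ independent draws from $\pi$ can be made with $(b-a)k$ expected evaluations. Every sampler with $e_k(q)\to0$ needs $(b-a)k$ evaluations at $q$. It needs $bk$ if it returns no blind points.
\end{theorem}

\begin{proof}
With probability $a$ return a blind draw from $\mu$. Otherwise use rejection sampling from $\mu$ with acceptance probability $((p/q)(h(x))-a)/(b-a)$, which takes $(b-a)/(1-a)$ evaluations on average. The result has law $\pi$. The lower bounds follow from Lemmas \ref{lem:oracle} and \ref{lem:blind}.
\end{proof}

\section{An Illustrative Example}
The calculation in this section is only a motivation. Consider a small cell $D\subset I$. In a correct sample the number of outputs in $D$ is nearly Poisson, so its mean and its variance are both $kp(D)$.

Suppose that we make $\lambda k$ evaluations and see $n_D$ outputs in $D$. If we estimate $q(D)$ from $n_D$ and then sample with the estimate, the variance of the count grows by about $kp(D)^2/(\lambda q(D))$. This is of the same order as the correct variance for every fixed $\lambda$.

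We could instead draw the count first, as a \emph{quota}, and fill it with evaluated inputs. This needs no estimate and works once $\lambda>b$. To do better we add $\gamma k$ blind inputs. They put an unknown mean of $\gamma kq(D)$ outputs in $D$, which the quota must offset. The natural choice is
\begin{equation}\label{eq:heur}
S_D=kp(D)-\frac{\gamma}{\lambda}\,n_D+\text{noise}.
\end{equation}
The total count now has the right mean for every $q$. Without the noise its variance is $(\gamma+\gamma^2/\lambda)kq(D)$, which must not exceed $kp(D)$. We also need $S_D\le n_D$. Imposing both conditions in every cell gives
\[
\gamma+\gamma^2/\lambda\le a,\qquad \lambda+\gamma\ge b .
\]
The least feasible $\lambda$ is $b^2/(a+b)$, with $\gamma=ab/(a+b)$.

If $q$ is close to $p$, the recipe is to evaluate about half of the inputs and delete a few of them so that the fluctuations of their histogram change sign. The other half is returned unseen. If $q=1$ and $p(y)=\frac12+y$ on $[0,1]$, the cost is $9/8$ per sample, whereas rejection sampling with the true $q$ costs $3/2$.

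Two obstacles remain. There will be almost $k$ cells, so matching two moments in each is far from enough. Also, the inputs that fill a quota follow $q$ inside the cell, whereas they should follow $p-\gamma q$.

\section{Sampling without the Probing Term}\label{sec:upper}
We remove the first obstacle with a precise version of (\ref{eq:heur}). For $P>0$, $0<\kappa\le1$ and an integer $n\ge0$, define a signed measure $K_n$ of total mass one by
\begin{equation}\label{eq:K}
\sum_{j\ge0}K_n(j)z^j=e^{P(z-1)}(1+\kappa-\kappa z)^n .
\end{equation}
Put $A=P(1+1/\kappa)$, and call $(n,j)$ \emph{admissible} if $\sqrt n+\sqrt j\le\sqrt A$. Let $\tilde K_n$ be the normalized restriction of $K_n$ to the admissible $j$, or the point mass at zero if there are none. This kernel depends only on $P$ and $\kappa$. It subtracts an unknown Poisson mean from a known one.

\begin{lemma}\label{lem:quota}
We have $K_n(j)>0$ for admissible $(n,j)$. Suppose further that $0<\kappa_0\le\kappa\le1$, $0<\eta\le1$ and
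\begin{equation}\label{eq:margin}
(1+\eta)\kappa(1+\kappa)\Lambda\le P\le\Lambda/\kappa_0 .
\end{equation}
If $n\sim\Poi(\Lambda)$ and $S\sim\tilde K_n$, then
\[
\|\mathrm{Law}(S)-\Poi(P-\kappa\Lambda)\|\le C\eta^{-4}e^{-c\eta^4\Lambda},
\]
where $C,c>0$ depend only on $\kappa_0$.
\end{lemma}

\begin{proof}
Expanding (\ref{eq:K}) gives
\[
K_n(j)=e^{-P}\frac{P^j}{j!}(1+\kappa)^n\,\mathsf{C}_n,\qquad
\mathsf{C}_n=\sum_i\binom ni\binom ji\,i!\,(-A)^{-i}.
\]
Here $\mathsf{C}_n$ is the Charlier polynomial with parameter $A$, evaluated at $j$. It satisfies $\mathsf{C}_0=1$ and $A\mathsf{C}_{i+1}=(i+A-j)\mathsf{C}_i-i\mathsf{C}_{i-1}$; see \cite[Section 9.14]{KLS}. Let $(n,j)$ be admissible with $n\ge1$, and put $\rho=\sqrt{n/A}\le1$. We claim that $\mathsf{C}_{i+1}\ge\rho\mathsf{C}_i>0$ for $0\le i<n$. Indeed, by induction and because $j\le(\sqrt A-\sqrt n)^2$,
\[
\frac{A\mathsf{C}_{i+1}}{\mathsf{C}_i}\ge A-j-i(1/\rho-1)\ge A-j+n-\sqrt{An}\ge\sqrt{An}=A\rho .
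\]
This proves positivity.

Put $\Sigma=P-\kappa\Lambda$ and $Q(n,j)=e^{-\Lambda}\Lambda^nK_n(j)/n!$. The generating function of $Q$ is the entire function
\[
G(u,z)=\exp\big(P(z-1)+\Lambda(u(1+\kappa-\kappa z)-1)\big).
\]
Since $G(1,z)=e^{\Sigma(z-1)}$, the second marginal of $Q$ is exactly $\Poi(\Sigma)$. The $\ell^1$ distance from $\tilde K_n$ to $K_n$ is at most twice the absolute mass of $K_n$ on inadmissible $j$. It therefore suffices to bound the sum of $|Q(n,j)|$ over inadmissible pairs.

Such pairs are far from the mean. By (\ref{eq:margin}) we have $\Sigma\ge(1+\eta)\kappa^2\Lambda$, and hence
\[
A-(\sqrt\Sigma+\sqrt\Lambda)^2=\big(\sqrt{\Sigma/\kappa}-\sqrt{\kappa\Lambda}\big)^2\ge\kappa\eta^2\Lambda/6 .
\]
The numbers $\Sigma$, $\Lambda$ and $A$ are comparable, so every inadmissible pair satisfies
\begin{equation}\label{eq:far}
r:=|n-\Lambda|+|j-\Sigma|\ge c_1\eta^2\Lambda .
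\end{equation}

Next we show that Chernoff's bound holds for the signed measure $Q$. Let $|u|=e^{x_1}$ and $|z|=e^{x_2}$ with $|x_1|=|x_2|=x\le\eta/8$. Put $g=1+\kappa-\kappa|z|$. Then $g\ge e^{-2x}$, so $|u|/g\le1+\eta$. Moreover
\[
|1+\kappa-\kappa z|=\sqrt{g^2+2\kappa(1+\kappa)(|z|-\mathrm{Re}\,z)}\le g+\frac{\kappa(1+\kappa)}{g}(|z|-\mathrm{Re}\,z).
\]
Together with (\ref{eq:margin}) this gives
\[
\log\frac{|G(u,z)|}{G(|u|,|z|)}\le-(|z|-\mathrm{Re}\,z)\Big(P-\frac{|u|}{g}\kappa(1+\kappa)\Lambda\Big)\le0 .
\]
By Taylor's formula $\log G(e^{x_1},e^{x_2})\le x_1\Lambda+x_2\Sigma+C_1x^2\Lambda$. Give $x_1$ and $x_2$ the signs of $n-\Lambda$ and $j-\Sigma$. Cauchy's estimate then yields
\[
|Q(n,j)|\le\exp(-xr+C_1x^2\Lambda).
\]
Take $x=c_2\eta^2$ with $c_2$ small. By (\ref{eq:far}), inadmissible pairs have $|Q(n,j)|\le e^{-xr/2}\le e^{-c\eta^4\Lambda}e^{-xr/4}$. The sum of $e^{-xr/4}$ over all pairs is at most $C/x^2$, which completes the proof.
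\end{proof}

We can now state the algorithm. For large $k$ put
\begin{gather*}
\ell=\lceil\log k\rceil,\qquad t=k+k^{2/3},\qquad d=\lfloor m/2\rfloor,\qquad J=5(d+1),\\
R=\ell^{J+6},\qquad M_0=\lfloor(k/\ell^6)^{1/m}/R\rfloor .
\end{gather*}
Divide $I$ into $M_0^m$ equal cubes, called \emph{blocks}, and each block into $R^m$ equal cubes, called \emph{cells}. A cell $D$ has volume of order $\ell^6/k$. Its center is denoted by $y_D$.

\begin{enumerate}
\item \emph{Pilot.} Evaluate $\lceil k/\ell\rceil$ draws from $\mu$, and form the histogram estimate $\hat q$ on $\lceil k^{1/(2m)}\rceil^m$ equal cubes. Let $\hat a=\inf p/\hat q$ and $\hat b=\sup p/\hat q$. Put
\[
\gamma=\Big(1-\frac1\ell\Big)\frac{\hat a\hat b}{\hat a+\hat b},\qquad\lambda=\hat b-\gamma+\frac1\ell .
\]
\item \emph{Candidates.} Evaluate $\Poi(\lambda t)$ new draws from $\mu$. Let $n_D$ be the number of them with output in the cell $D$.
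\item \emph{Quotas.} For each cell draw $S_D\sim\tilde K_{n_D}$, with $P=tp(D)$ and $\kappa=\gamma/\lambda$.
\item \emph{Screening.} Apply the test described below to each candidate. In each cell keep the first $S_D$ candidates that pass.
\item \emph{Blind inputs.} Add $\Poi(\gamma t)$ unevaluated draws from $\mu$. Shuffle all the points and return the first $k$.
\end{enumerate}
If the histogram has an empty bin, or a step runs short of points, return arbitrary inputs.

The test removes the second obstacle. It must correct the shape of $q$ inside a cell, independently for different candidates, and at a vanishing cost per candidate. This is possible because the shape can be measured on the block, which is much larger than the cell.

For a block $B$ let $H_B(y,z)=\sum_i\chi_i(y)\chi_i(z)$, where the $\chi_i$ are an orthonormal basis of the polynomials of degree at most $d$ under the uniform law on $B$. A \emph{batch} consists of the outputs of $\Poi(M_0^m)$ new draws from $\mu$. Each batch supplies every block with one \emph{probe}, the random function
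\[
V(y)=\frac1{p(y)}\sum_{Z\in\text{batch},\ Z\in B}H_B(y,Z),\qquad y\in B .
\]
All probes are independent, since the blocks are disjoint and the batches are Poisson processes. We generate batches as they are needed and use each probe at most once. We have $\E V=\tilde q/p$, where $\tilde q$ is the blockwise projection of $q$ on polynomials of degree at most $d$.

Consider a candidate with output $y\in D\subset B$. Put $u=\hat q(y)/p(y)$ and $u_0=\hat q(y_D)/p(y_D)$. Let $f_{ij}$ be the Taylor coefficients at $(u,u_0)$ of
\[
F(v,v_0)=\frac1{v(1-\gamma v_0)} .
\]
With probability $1-\ell^{-2}$ set $\Theta=0$. Otherwise take unused probes $V_0,\dots,V_J$ of $B$, compute
\[
\Delta=\big(V_0(y_D)-V_0(y)\big)\sum_{i+j\le J}f_{ij}\prod_{r=1}^{i}\big(V_r(y)-u\big)\prod_{r=i+1}^{i+j}\big(V_r(y_D)-u_0\big),
\]
and let $\Theta$ be $\ell^2\Delta$ clipped to $[-\ell^{-2},\ell^{-2}]$. The candidate passes with probability $(1-\ell^{-2})(1+\Theta)$, a number in $[1-2\ell^{-2},1]$.

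For the analysis fix $L$ and $0<s\le d+1$, and let $q\in\cQ(s,L)$. Constants may depend on $m,p,s,L$. Put
\[
\varepsilon_k=M_0^{-s}=k^{-s/m}\ell^{O(1)},\qquad\beta=\frac{\min(s,1)}{5m}.
\]
The projection reproduces Taylor polynomials and has a bounded kernel, so $\sup|\tilde q-q|\le C\varepsilon_k$. The pilot histogram has bias $O(k^{-\min(s,1)/(2m)})$, and each bin has an expected count of at least $c\sqrt k/\ell$. By Bernstein's inequality,
\begin{equation}\label{eq:pilot}
\sup_I|\hat q-q|\le k^{-\beta}
\end{equation}
with probability $1-o(1)$.

\begin{lemma}\label{lem:test}
Condition on a pilot satisfying (\ref{eq:pilot}). For large $k$, a candidate with output $y\in D$ passes with probability
\[
\alpha(y)=\alpha_D\Big(\frac{p(y)}{q(y)}-\gamma\Big)\big(1+O(\varepsilon_k)\big),
\]
where $\alpha_D>0$ does not depend on $y$ and the error is uniform.
\end{lemma}

\begin{proof}
Put $v=\tilde q(y)/p(y)$ and $v_0=\tilde q(y_D)/p(y_D)$. These differ from $u$ and $u_0$ by $O(k^{-\beta})$. The number $u$ is bounded below, and $1-\gamma u_0\ge\hat a/(\hat a+\hat b)$. Hence $F$ has bounded derivatives of order up to $J+1$ in a fixed neighborhood of $(u,u_0)$. Since the probes are independent and $\beta(J+1)\ge s/m$,
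\begin{equation}\label{eq:ratio}
1+\E\Delta=1+(v_0-v)F(v,v_0)+O(\varepsilon_k)=\frac{1/v-\gamma}{1/v_0-\gamma}+O(\varepsilon_k).
\end{equation}

Suppose that each of the $J+1$ probes is built from at most $\ell$ points. Then $|V_r|\le C\ell$. Over a cell $H_B(\cdot,z)$ varies by at most $C/R$, and $p$ varies by at most a negative power of $k$. So $|V_0(y_D)-V_0(y)|\le C\ell/R$ and
\[
|\Delta|\le C\ell^{J+1}/R\le\ell^{-4}.
\]
No clipping occurs in this case. The number of points in a probe is Poisson with mean at most $L$. It exceeds $\ell$ with probability at most $(eL/\ell)^\ell$, which is smaller than every power of $1/k$. As $\E\Delta^2\le C$, the Cauchy-Schwarz inequality gives $\E\Theta=\E\Delta+O(\varepsilon_k)$.

Finally $1/v=p(y)/q(y)+O(\varepsilon_k)$, and both $1/v-\gamma$ and $1/v_0-\gamma$ lie between two positive constants. The claim follows from (\ref{eq:ratio}) with $\alpha_D=(1-\ell^{-2})/(1/v_0-\gamma)$.
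\end{proof}

\begin{theorem}\label{thm:upper}
{\rm(i)} The sampler above is valid for every $s>m/2$. Its cost satisfies
\[
\frac Nk-\frac{b^2}{a+b}\to0
\]
in probability, uniformly over the models with $q\in\cQ(s,L)$.

{\rm(ii)} Take $\gamma=0$ and $S_D\sim\Poi(tp(D))$ instead. The resulting sampler uses no blind inputs, is valid for every $s>m/2$, and has $N/k-b\to0$. This remains true if $h$ may take values outside $I$, provided the output density on $I$ obeys the bounds that define $\cQ(s,L)$.

{\rm(iii)} For $s\le m/2$ there is a valid sampler with $N\le k^{m/(2s)}(\log k)^{O(1)}$, with probability tending to one uniformly over $\cQ(s,L)$.
\end{theorem}

\begin{proof}
The classes are nested up to a change of $L$, and $d+1>m/2$. So we may assume $s\le d+1$. We condition on a pilot satisfying (\ref{eq:pilot}). Then $\hat a-a$ and $\hat b-b$ are $O(k^{-\beta})$, and $\lambda-\lambda^*\to0$.

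\emph{Cost.} Steps 1 and 2 use $(\lambda^*+o_P(1))k$ evaluations. In each block the number of candidates that call for probes is Poisson, with mean of order $kM_0^{-m}\ell^{-2}\ge\ell^4$. With probability $1-o(1)$ no block exceeds twice its mean. In that case $O(kM_0^{-m}\ell^{-2})$ batches suffice, and they use $O_P(k/\ell^2)$ evaluations.

\emph{Quotas.} The counts $n_D$ are independent Poisson variables with means $\Lambda_D=\lambda tq(D)$ of order $\ell^6$. Put $\gamma_0=\hat a\hat b/(\hat a+\hat b)$. Then $\lambda\ge\hat b-\gamma_0$ and $\gamma_0+\gamma_0^2/(\hat b-\gamma_0)=\hat a$. It follows that $c\le\kappa\le\hat a/\hat b\le1$ and
\[
\kappa(1+\kappa)\Lambda_D=\Big(\gamma+\frac{\gamma^2}\lambda\Big)tq(D)\le\Big(1-\frac1\ell\Big)\hat a\,tq(D)\le\Big(1-\frac1{2\ell}\Big)tp(D).
\]
So Lemma \ref{lem:quota} applies with $\eta=1/(2\ell)$, and gives an error of $C\ell^4e^{-c\ell^2}$ in each of at most $k$ cells. The quotas are therefore jointly within $o(1)$ of independent Poisson variables with means $t(p(D)-\gamma q(D))$.

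\emph{Supply.} No probe is reused, so the tests are independent given the candidates. The number of candidates that pass in $D$ is Poisson with mean at least $(1-2\ell^{-2})\lambda tq(D)$. The Poisson mean of the quota is at most $(b-\gamma)tq(D)$. Both means are $O(\ell^6)$, and the first exceeds the second by at least $c\ell^5$. Each of the two Poisson variables deviates from its mean by $c\ell^5/2$ with probability at most $2e^{-c'\ell^4}$. Hence all quotas are filled with probability $1-o(1)$.

\emph{Joint law.} Steps 2 and 4 can be realized as follows. Give each cell an infinite independent sequence of draws from $\mu(\,\cdot\mid h\in D)$, together with their test results, and reveal the first $n_D$. These sequences are independent of all the pairs $(n_D,S_D)$. The members of a sequence that pass are independent with a common law $\nu_D$. By Lemma \ref{lem:test},
\[
\nu_D(\mathrm{d}x)=\big(1+O(\varepsilon_k)\big)\frac{(p/q)(h(x))-\gamma}{p(D)-\gamma q(D)}\,1_{\{h(x)\in D\}}\,\mu(\mathrm{d}x).
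\]
When the quotas are filled, the algorithm keeps the first $S_D$ passing members of each infinite sequence. Up to an error $o(1)$, the kept and blind points thus form a Poisson process with intensity $t\tilde\pi$, where
\[
\tilde\pi=\gamma\mu+\sum_D\big(p(D)-\gamma q(D)\big)\nu_D .
\]
This is a probability measure, and $\mathrm{d}\tilde\pi/\mathrm{d}\pi=1+O(\varepsilon_k)$. The process has at least $k$ points with probability $1-o(1)$. Given their number, its shuffled points are independent with law $\tilde\pi$. The relative entropy of $\tilde\pi$ with respect to $\pi$ is $O(\varepsilon_k^2)$. Pinsker's inequality now gives, for every $k'\le k$,
\begin{equation}\label{eq:final}
\|\mathrm{Law}(X_1,\dots,X_{k'})-\pi^{\otimes k'}\|\le C\sqrt{k'}\,\varepsilon_k+o(1).
\end{equation}

If $s>m/2$ then $\sqrt k\,\varepsilon_k\to0$, which proves (i). In (ii) the quotas are exactly Poisson, outputs outside $I$ are discarded, and the rest of the argument is unchanged. For (iii), run the sampler with $\lceil k^{m/(2s)}(\log k)^{C}\rceil$ in place of $k$ and keep the first $k$ points. By (\ref{eq:final}) the error tends to zero when $C=C(m,s)$ is large.
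\end{proof}

Note that the sampler in (i) uses neither $s$ nor $L$. Its pilot estimate is far too crude to sample with. It only sets $\gamma$, $\lambda$ and the center of a Taylor expansion.

\section{Optimality of the Method}
We first show that the constant cannot be improved at any single density. The idea is that a sampler which stops early at $q$ also stops early, now and then, at a nearby density. Its blind inputs then produce a deviation that is too likely.

\begin{theorem}\label{thm:lower}
Let $s>0$ and $q\in\cQ(s,L)$. Every sampler that is weakly valid for $s$ needs $b^2k/(a+b)$ evaluations at $q$.
\end{theorem}

\begin{proof}
Fix $0<\lambda<\lambda^*$, so that $a\lambda<b(b-\lambda)$. Choose $0<\gamma<b-\lambda$ and $a'>a$ with
\begin{equation}\label{eq:contra}
a'\lambda<\gamma(\gamma+\lambda).
\end{equation}
By Lemma \ref{lem:oracle} it suffices to prove $\Pr_q(N\le\lambda k)\to0$. Suppose that this probability is at least $4\delta>0$ along a subsequence, to which we restrict attention.

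Take a smooth function $g$ supported in $\{p/q<a'\}$ with $\int g=0$ and $\int g^2/q=1$. Put $\phi=g/q$. Then $q(\phi)=0$ and $q(\phi^2)=1$, and the variance $\sigma^2$ of $\phi$ under $p$ lies in $(0,a']$. For fixed $\theta>0$ and large $k$, the density $q_\theta=q(1+\theta\phi/\sqrt k)$ belongs to $\cQ(s,2L)$.

Let $\mathcal{F}$ be generated by the sampler's own randomness and the first $\lfloor\lambda k\rfloor$ values that the oracle holds for evaluations. The values of blind points are drawn separately. Write
\[
T=\frac1{\sqrt k}\sum_{i=1}^k\big(\phi(Y_i)-p(\phi)\big)=T_0+T_1,\qquad T_1=\frac1{\sqrt k}\sum_{i\text{ blind}}\phi(Y_i).
\]
On $\{N\le\lambda k\}$ the variable $T_0$ is $\mathcal{F}$-measurable, and $T$ is tight under $\Pr_q$ by (\ref{eq:oracle}). If the returned points are distinct, then also $\E_q[T_1^2\mid\mathcal{F}]\le1$. By Lemma \ref{lem:blind} there is therefore a constant $C_1$ such that the event
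\[
E_k=\{N\le\lambda k,\ \text{the returned points are distinct},\ U\ge\gamma k,\ T_0\ge-C_1\}
\]
has $\Pr_q(E_k)\ge2\delta$ for large $k$. This event belongs to $\mathcal{F}$.

Under $\Pr_q$, the log-likelihood ratio of $\Pr_{q_\theta}$ to $\Pr_q$ on $\mathcal{F}$ converges to a normal law with mean $-\lambda\theta^2/2$ and variance $\lambda\theta^2$. Hence, with $C_2$ independent of $\theta$,
\[
\liminf_k{\Pr}_{q_\theta}(E_k)\ge\delta\exp(-\lambda\theta^2/2-C_2\theta).
\]
Now work under $\Pr_{q_\theta}$ and condition on $\mathcal{F}$. On $E_k$ we have $U=uk$ with $\gamma\le u\le1$. By the Berry-Esseen theorem, uniformly in $u$,
\[
{\Pr}_{q_\theta}\big(T_1\ge(\gamma+\lambda)\theta\mid\mathcal{F}\big)
=\Phi\Big(\frac{(u-\gamma-\lambda)\theta}{\sqrt u}\Big)+o(1)
\ge\Phi\Big(-\frac{\lambda\theta}{\sqrt\gamma}\Big)+o(1).
\]
Apply (\ref{eq:oracle}) at $q_\theta$ to the event $T\ge(\gamma+\lambda)\theta-C_1$. Since $e_k(q_\theta)\to0$, letting $k\to\infty$ gives
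\[
\delta\,e^{-\lambda\theta^2/2-C_2\theta}\,\Phi\Big(-\frac{\lambda\theta}{\sqrt\gamma}\Big)\le\Phi\Big(\frac{C_1-(\gamma+\lambda)\theta}{\sigma}\Big).
\]
This holds for every $\theta>0$. Comparing exponents as $\theta\to\infty$, we obtain $\lambda+\lambda^2/\gamma\ge(\gamma+\lambda)^2/\sigma^2$. That is, $\sigma^2\lambda\ge\gamma(\gamma+\lambda)$, which contradicts (\ref{eq:contra}).
\end{proof}

Next we show that the condition $s>m/2$ is necessary. This proof and the following one use the classical hypercube of perturbations \cite{Tsybakov}.

\begin{theorem}\label{thm:rough}
Let $s\le m/2$, $C_0\ge1$ and $N_0=C_0k^{m/(2s)}$. No sampler that is weakly valid for $s$ has $N\le N_0$ with probability tending to one uniformly over the models with $q\in\cQ(s,2)$.
\end{theorem}

\begin{proof}
Suppose that such a sampler exists. Divide $I$ into $M$ equal cubes, where $12N_0\le M\le CN_0$. The \emph{core} of a cube is the concentric cube of half the side. Let $\phi_j$ be rescaled copies of one smooth function, such that $0\le\phi_j\le1$, the support of $\phi_j$ is inside cube $j$, and $\phi_j=1$ on its core. For independent uniform signs $\xi_j$ put
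\[
f_\xi=1+\epsilon\sum_j\xi_j\phi_j,\qquad q_\xi=f_\xi\Big/\!\int f_\xi,\qquad\epsilon=c_0M^{-s/m}.
\]
For small $c_0$ every $q_\xi$ lies in $\cQ(s,2)$. Note that $\epsilon\sqrt k\ge c>0$.

Let the ideal oracle for $q_\xi$ take all its values, blind ones included, from a randomly ordered Poisson process of intensity $6N_0f_\xi$. Further independent values are added if the process is exhausted. By Lemma \ref{lem:oracle}, with probability $1-o(1)$ we have $N\le N_0$ and the process is not exhausted.

Given the points $Z_i$ of the process, their order and the sampler's randomness, the signs are independent. The log-odds of $\xi_j=1$ are
\[
\sum_i\log\frac{1+\epsilon\phi_j(Z_i)}{1-\epsilon\phi_j(Z_i)}-12N_0\epsilon\int\phi_j .
\]
They are at least $2\epsilon-\epsilon=\epsilon$ whenever core $j$ contains a point.

Let $\mathcal{J}$ be the set of $j$ whose core contains a returned output. Under $p^{\otimes k}$ the size of $\mathcal{J}$ has mean at least $2c_1k$, because $p$ is bounded below and $M\ge k$. Changing one output changes this size by at most one. By the bounded differences inequality and (\ref{eq:oracle}), the sampler has $|\mathcal{J}|\ge c_1k$ with probability $1-o(1)$. The Berry-Esseen theorem now gives
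\[
\Pr\Big(N\le N_0,\ \sum_{j\in\mathcal{J}}\xi_j>0\Big)\ge\Phi(c_2\epsilon\sqrt k)-o(1),
\]
which stays above $1/2$ by a fixed amount. If the outputs had law $p^{\otimes k}$ for each $\xi$, the sum would be symmetric. Averaging (\ref{eq:oracle}) over $\xi$ therefore bounds the same probability by $1/2+o(1)$, a contradiction.
\end{proof}

Finally we consider the approach of \cite{MED,BJW}. A \emph{plug-in sampler} uses at most $N_0$ evaluations, in any way, to compute a weight $w\ge0$ on $I$, normalized by $\int w=1$. The usual choice is $w\propto p/\hat q$. It then receives, free of charge, $k$ independent draws from the law proportional to $w(h(x))\mu(\mathrm{d}x)$.

\begin{theorem}\label{thm:plugin}
Let $s>m/2$. No plug-in sampler with $N_0=o(k^{1+m/(4s)})$ is weakly valid for $s$.
\end{theorem}

\begin{proof}
Divide $I$ into $M$ equal cubes $B_j$, and put $\epsilon=c_0M^{-s/m}$. By the assumption on $N_0$ we can choose $M\to\infty$ so that
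\[
k\epsilon^2\to\infty,\qquad N_0\epsilon^2/\sqrt M\to0 .
\]
In particular $M=o(k)$. Fix a three-dimensional space of smooth functions supported inside the unit cube. From its rescaling to $B_j$ choose $\phi_j$ with $\int\phi_j=p(\phi_j)=0$ and $\sup|\phi_j|=1$. Then $\int\phi_j^2\ge c/M$. For independent uniform signs let $\psi=\sum_j\xi_j\phi_j$. If $c_0$ is small, $q_\xi=1+\epsilon\psi$ lies in $\cQ(s,2)$.

Suppose that the sampler is weakly valid. By the coupling in Lemma \ref{lem:oracle}, we may assume that $w$ is computed from $N_0$ independent draws of $q_\xi$. Given $\xi$ and $w$, the outputs are independent with density $g=wq_\xi/Z$, where $Z=\int wq_\xi\in[1/2,2]$. Put
\[
\Gamma=\sum_jg(B_j)^2\ge1/M,\qquad\Gamma'=\sum_jg(\phi_j)^2 .
\]
We claim that $g(\psi)=o_P(\epsilon)$ and that, with probability $1-o(1)$,
\begin{equation}\label{eq:tests}
\sum_jg(\phi_j^2)\ge c,\qquad\Gamma\le C/M,\qquad\Gamma'\le\epsilon^2\sqrt\Gamma .
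\end{equation}

Each claim holds because a violation could be detected from the outputs, whose law given $\xi$ is within $o(1)$ of $p^{\otimes k}$. For $g(\psi)$ and $\sum_jg(\phi_j^2)$ use sample means, which have standard deviation at most $k^{-1/2}=o(\epsilon)$. For $\Gamma'$ use
\[
W=\binom k2^{-1}\sum_{i<i'}\sum_j\phi_j(Y_i)\phi_j(Y_{i'}).
\]
Under $g^{\otimes k}$ this has mean $\Gamma'$. Its kernel has second moment at most $\Gamma$, and its first projection has second moment at most $\sum_jg(\phi_j)^2g(B_j)\le\Gamma'\sqrt\Gamma$. So its variance is at most $C(\Gamma/k^2+\Gamma'\sqrt\Gamma/k)$. If $\Gamma'>\epsilon^2\sqrt\Gamma$, Chebyshev's inequality gives $W\ge\epsilon^2/(2\sqrt M)$ with probability $1-o(1)$. Under $p^{\otimes k}$, however, $W=O_P(1/(k\sqrt M))$, which is of smaller order. The same statistic with $1_{B_j}$ in place of $\phi_j$ estimates $\Gamma$ with relative error $o_P(1)$, uniformly in $g$. This proves the claims.

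Let $x_j=\int w\phi_j$ and $z_j=\int w\phi_j^2$, so that $Zg(\phi_j)=x_j+\epsilon\xi_jz_j$. We have $g/4\le w\le4g$. Hence (\ref{eq:tests}) gives $\sum_jz_j\ge c/4$ and, in the Euclidean norm,
\[
|x|\le2\sqrt{\Gamma'}+4\epsilon\sqrt\Gamma\le C\epsilon M^{-1/4}.
\]
Given the $N_0$ draws and the sampler's randomness, $x$ is fixed and the signs are independent, with means $\bar\xi_j$ say. The mutual information between $\xi$ and the draws is at most $N_0\epsilon^2$. By Pinsker's inequality $\E|\bar\xi|^2\le2N_0\epsilon^2$. Therefore
\[
\Big|\sum_j\xi_jx_j\Big|\le|x|\;O_P\big(1+\epsilon\sqrt{N_0}\big)=o_P(\epsilon).
\]
It follows that $Zg(\psi)=\sum_j\xi_jx_j+\epsilon\sum_jz_j\ge c\epsilon/4-o_P(\epsilon)$. This contradicts $g(\psi)=o_P(\epsilon)$.
\end{proof}

\section{An Application: Stochastic Differential Equations}
In the example of \cite{MED} the map between noise and path is one-to-one, and the probing term has a closed form. If only the end of the path is prescribed, the probing term is a transition density and is generally unknown. Consider the Euler scheme in $\mathbb{R}^m$,
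\[
Z_{i+1}=Z_i+f(Z_i,t_i)\Delta t+\sigma(Z_i,t_i)\Delta W_i,\qquad0\le i<n,
\]
with fixed $Z_0$ and measurable coefficients. Assume that the singular values of $\sigma$ stay in a compact subset of $(0,\infty)$. The input is the vector of Gaussian increments, $\mu$ is its law, and the output is $Z_n$. For a target $p$ on $I$, the measure (\ref{eq:pi}) gives $Z_n$ the density $p$ and preserves the conditional law of the path given $Z_n$.

\begin{corollary}
With $(b+o_P(1))k$ runs of the solver, and no other information about $f$ or $\sigma$, one obtains $k$ paths whose joint law is within $o(1)$ of that of $k$ independent paths from $\pi$. If the output is $Z_n$ modulo $\mathbb{Z}^m$, their driving noises can be obtained with $(b^2/(a+b)+o_P(1))k$ runs.
\end{corollary}

\begin{proof}
Conditioning on $Z_{n-1}$ shows that the law of $Z_n$ is a mixture of Gaussians whose covariances lie in a compact set of positive definite matrices. Its density is therefore positive and has bounded derivatives of every order. The same is true modulo $\mathbb{Z}^m$. Apply parts (ii) and (i) of Theorem \ref{thm:upper}.
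\end{proof}

When the target lies far in the tail of $q$, the number $b$ is large and a Markov chain is the natural tool. Our method then serves as a correction to the chain of \cite{MED}. Run with an approximation $q_0$ of the probing term, that chain has stationary law $\mu'\propto(p/q_0)(h)\mu$. Replacing $\mu$ by $\mu'$ leaves (\ref{eq:pi}) unchanged, and replaces $b$ by a number
\[
b'\le\max(q_0/q)\,\max(q/q_0).
\]
Suppose that $p,q,q_0\in\cQ(s,L)$ with $s>m/2$. Then Theorem \ref{thm:upper}(ii) turns $(b'+o_P(1))k$ independent draws from $\mu'$ into a sample whose distance from $\pi^{\otimes k}$ tends to zero. For instance, a fixed approximation with ten percent relative error gives $b'<1.23$, and it never needs to be refined as $k$ grows.

\section{Conclusion}
We have determined the first order cost of sampling independent inputs for a black-box model with a prescribed output law. Above smoothness $m/2$, an unknown probing term adds exactly $a^2/(a+b)$ evaluations per sample. It adds nothing if all returned inputs must be evaluated anyway. At or below that smoothness the cost is superlinear. The optimal sampler gives the number of outputs in each small cell the right law directly, and this makes it polynomially cheaper than sampling from any estimate of the probing term.

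The results are asymptotic, and the logarithmic parameters of the sampler were chosen for the proof and not for practical use. For $s\le m/2$ a logarithmic gap remains between our bounds. The lower bounds concern black boxes with no regularity beyond that of $q$. A method that also knows bounds on the derivatives of $h$ may do better.

\end{document}
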